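# How Many Times Can TD(0) Change Its Mind? Sharp Model-Independent Bounds and a Third Learning-Step Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaged TD(0) with linear function approximation, on-policy i.i.d. samples, a constant learning step $\alpha$ and a discount factor $\gamma$. We ask how many times the learned value function can move by $\varepsilon$, uniformly over all features. In mean square, the answer has exact order $\varepsilon^{-\pi/\arccos\gamma}$ on the whole stability range of learning steps. The bound involves neither the dimension, nor the conditioning, nor the norm of any parameter. Along an individual run, the answer changes at a learning step of order $\sqrt{1-\gamma}$. Below it, the expected number of moves obeys the same bound, which implies almost sure convergence of unregularized kernel TD(0). Above it, a typical run can make arbitrarily many moves, each arbitrarily larger than the initial error, even with zero rewards. As $\gamma\to1$, we locate this threshold within a factor $7$.

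## 1 INTRODUCTION

TD(0) with linear function approximation (LFA) is the basic algorithm for policy evaluation (Sutton, 1988; Tsitsiklis and Van Roy, 1997). Its classical $O(1/k)$ rates deteriorate with $\omega$, the smallest eigenvalue of the uncentered feature covariance. Kobeissi and Berthier (2026) removed this dependence and identified two learning steps,
$$\alpha_0=\frac{2(1-\gamma)}{(1+\gamma)^2},\qquad \alpha_1=\frac2{1+\gamma}.$$
Below $\alpha_0$, the mean-square value error of the averaged iterates is $O((|\theta_0-\theta^*|^2+d\sigma_0^2)/k)$, where $\sigma_0^2$ bounds the noise. Above $\alpha_1$, the method may diverge.

This rate still depends on the parameterization through $|\theta_0-\theta^*|$, which can exceed the initial value error by a factor $\omega^{-1/2}$. No rate can avoid this, because shrinking the features slows learning down without changing the initial value error.

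One can, however, count *how often* the predictions change rather than ask *when* they settle. In least squares, gradient descent with a small step learns orthogonal components monotonically. By Pythagoras' theorem, from a unit error it makes at most $\varepsilon^{-2}$ moves of size $\varepsilon$, whatever the features. TD(0) bootstraps, so learning a slow feature can force it to revise all the faster ones. The Kreiss-type estimate of Kobeissi and Berthier shows that the value error of the mean iterates stays bounded however spread out the time scales are. It does not say whether there can be a large revision at each of them. We therefore ask:

*Is the number of large revisions bounded independently of the features? If so, is it bounded along the run that one actually observes?*

**Contributions.** Let $q=\pi/\arccos\gamma$.

- For every $\alpha<\alpha_1$, averaged TD(0) makes $O(\varepsilon^{-q})$ moves of root-mean-square size $\varepsilon$ (Theorem 3.1). This order is attained (Proposition 3.2).
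- For $\alpha\le\alpha_-:=0.4/q$, the same bound holds for the expected number of moves along a run (Theorem 3.3).
- For $\alpha_+:=4(2^{1/q}-1)/\gamma^2<\alpha<\alpha_1$, no model-independent bound holds along a run (Theorem 3.4). Both $\alpha_-$ and $\alpha_+$ have order $\sqrt{1-\gamma}$ as $\gamma\to1$.
- For $\alpha\le\alpha_-$, averaged TD(0) with infinite-dimensional features converges almost surely, without regularization or source condition (Corollary 3.5).

| Learning step | Rate of Kobeissi and Berthier | Moves in mean square | Moves along a run |
|---|---|---|---|
| $\alpha<\alpha_0$ | $O(k^{-1})$ | $\Theta(\varepsilon^{-q})$ | $\Theta(\varepsilon^{-q})$ |
| $\alpha_0\le\alpha\le\alpha_-$ | $O(k^{-1}\omega^{-1})$ | $\Theta(\varepsilon^{-q})$ | $\Theta(\varepsilon^{-q})$ |
| $\alpha_+<\alpha<\alpha_1$ | $O(k^{-1}\omega^{-1})$ | $\Theta(\varepsilon^{-q})$ | unbounded |

*Table 1: Worst-case behavior for $\gamma\ge0.9$. The last two columns are proved here.*

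**Plan of the paper.** Section 2 discusses earlier work and Section 3 states the results. Sections 4 and 5 explain the roles of the mean dynamics and of sampling. Section 6 concludes. The proofs are in the appendices.

**Notations.** The Euclidean norm is $|\cdot|$. The numerical range of a matrix $A$ is $\{y^*Ay:y\in\mathbb C^d,\ |y|=1\}$. For a sequence $(y_i)_{i\ge0}$, we set $\bar y_k=\frac1k\sum_{i<k}y_i$. We write $a\lesssim b$ when $a\le Cb$, with $C$ depending only on $\gamma$ and on a number $\lambda<1$ such that $\alpha\le\lambda\alpha_1$.

## 2 RELATED WORKS

### 2.1 TD(0) with LFA

The finite-time bounds of Bhandari et al. (2018), Samsonov et al. (2024) and Kobeissi and Berthier (2026) involve $\omega$ or a parameter norm. Lee and Orabona (2026) bound whole trajectories with high probability under Markov sampling, with a radius again measured in parameter space. These results do not give a count that is uniform over features. In infinite dimension, Berthier et al. (2022) analyze a regularized version of TD(0).

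### 2.2 Counting fluctuations

Jump and variation inequalities are classical for martingales and ergodic averages; see Jones et al. (1998) and Le Merdy and Xu (2012). They concern contractions, and their critical exponent is $2$. We borrow their separation into moves within and between dyadic blocks of time. The mean TD(0) iteration contracts the parameter norm but not the value norm, and its exponent is different. In optimization, Gupta et al. (2021) bound the path length of gradient descent, which for quadratics already grows with the dimension or the conditioning.

### 2.3 Ingredients from other areas

Proposition 4.1 is a relaxed quasi-orthogonality inequality in the sense of Feischl (2022), who obtained some exponent below one for inf-sup stable Galerkin methods. Gantumur (2026) gives explicit exponents in terms of projection bounds and examples with power growth; see also Feischl and Niederkofler (2026). We need the exact exponent for a sector, so we include a proof.

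Our examples combine three known devices: power-weighted trigonometric systems (Babenko, 1948), widely separated eigenvalues on a conditional basis (McCarthy and Schwartz, 1965), and the "$w\to2w$" transition of Tsitsiklis and Van Roy (1996). Power-law tails from multiplicative noise go back to Kesten (1973); Durmus et al. (2021) discuss them for linear stochastic approximation. To our knowledge, the counting question for TD(0) and the resulting threshold have not been considered before.

## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

Fix $\gamma\in(0,1)$ and a Markov reward process with invariant law $m$. We assume:

- **TD1.** The samples $Z_k=(X_k,R_k,X_k')$ are i.i.d. copies of a transition $Z=(X,R,X')$ with $X\sim m$.
- **TD2.** $\mathbb E[R^2]<\infty$.
- **TD3.** $v(x,\theta)=\theta^\top\varphi(x)$, where $|\varphi|\le1$ and the $d$ coordinates of $\varphi$ are linearly independent in $L^2(m)$.

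Put $\psi=\varphi(X)-\gamma\varphi(X')$, $\delta(Z,\theta)=\psi^\top\theta-R$, $h=\varphi(X)\psi^\top$ and $H=\mathbb E[h]$. From a deterministic $\theta_0$, TD(0) computes
$$\theta_k=\theta_{k-1}-\alpha\,\delta(Z_k,\theta_{k-1})\varphi(X_k)$$
and outputs $\bar\theta_k$. Its fixed point is $\theta^*=H^{-1}\mathbb E[R\varphi(X)]$. Distances are measured between value functions:
$$\|y\|^2=\mathbb E[v(X,y)^2]=y^\top\Sigma_0y,\qquad \Sigma_0=\mathbb E[\varphi(X)\varphi(X)^\top].$$

Our bounds use the initial value error and the initial temporal difference,
$$e_0=\|\theta_0-\theta^*\|,\qquad \sigma^2=\mathbb E[\delta(Z,\theta_0)^2].$$
One always has $e_0\le\sigma/(1-\gamma)$ (Appendix A.1), and $\sigma^2=\mathbb E[R^2]$ when $\theta_0=0$.

For a sequence $(a_k)$ in a normed space, let $J_\varepsilon(a)$ be the supremum of the integers $N$ for which there are times
$$k_1<k_1'\le k_2<k_2'\le\dots\le k_N<k_N'\quad\text{with}\quad\|a_{k_j'}-a_{k_j}\|\ge\varepsilon\ \text{ for all }j.$$
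For $(\bar\theta_k)_{k\ge1}$ this gives two counts. The number $J^{\rm ms}_\varepsilon$ uses the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. The random variable $J^{\rm run}_\varepsilon$ uses $\|\cdot\|$, so its times may depend on the samples. Finally, set
$$\vartheta=\arcsin\gamma,\qquad \nu=\frac{2\vartheta}\pi,\qquad q=\frac2{1-\nu}=\frac{\pi}{\arccos\gamma}>2.$$

### 3.2 Moves in mean square

**Theorem 3.1.** *Assume TD1–TD3 and $0<\alpha\le\lambda\alpha_1$ with $\lambda<1$. For all $\varepsilon>0$,*
$$J^{\rm ms}_\varepsilon\le C(\gamma,\lambda)\left[\Big(\frac{e_0}\varepsilon\Big)^q+\frac{\alpha\sigma^2}{\varepsilon^2}\right].$$

For $\theta_0=0$, the count is thus bounded in terms of $\gamma$, $\lambda$ and $\mathbb E[R^2]/\varepsilon^2$ alone. The exponent cannot be improved.

**Proposition 3.2.** *Let $0<\alpha<\alpha_1$ and $N\ge1$. There are a deterministic walk on a finite cycle with zero rewards, $N$ features satisfying TD3, and $\theta_0\ne0$, with the following property. For $\varepsilon=(2N)^{-1/q}e_0$,*
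$$J^{\rm ms}_\varepsilon\ge N=\tfrac12(e_0/\varepsilon)^q\qquad\text{and}\qquad\mathbb P(J^{\rm run}_\varepsilon\ge N)\ge0.99.$$

The exponent tends to the least-squares value $2$ as $\gamma\to0$. It equals $3$ at $\gamma=\frac12$ and is about $22.2$ at $\gamma=0.99$. In the last case, the predictions can move by half the initial error more than two million times.

### 3.3 Moves along a run

**Theorem 3.3.** *Assume TD1–TD3 and $0<\alpha\le\alpha_-=0.4/q$. For all $\varepsilon>0$,*
$$\mathbb E[J^{\rm run}_\varepsilon]\le C(\gamma)\left[\Big(\frac{e_0}\varepsilon\Big)^q+\frac{\alpha\sigma^2}{\varepsilon^2}\right].$$

In particular, $\mathbb P(\sup_k\|\bar\theta_k-\theta_0\|>\varepsilon)\lesssim\sigma^2/\varepsilon^2$ for every choice of features. Both conclusions fail for larger steps.

**Theorem 3.4.** *Assume $\alpha_+=4(2^{1/q}-1)/\gamma^2<\alpha<\alpha_1$. For every integer $M\ge1$, there are a finite Markov chain with zero rewards, features satisfying TD3, and $\theta_0\ne0$, such that*
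$$\mathbb P\big(J^{\rm run}_{Me_0}\ge M\big)\ge1-1/M.$$

In these examples $\sigma\le2e_0$. By Theorem 3.1, the mean-square error is then $O(e_0^2)$ at every fixed time, uniformly in $M$. The large moves occur at random times, and averaging the iterates does not remove them.

The range of Theorem 3.4 is nonempty for $\gamma\ge0.8$. As $\gamma\to1$,
$$\alpha_-\approx0.18\sqrt{1-\gamma},\qquad\alpha_+\approx1.25\sqrt{1-\gamma},\qquad\alpha_+/\alpha_-\to10\log2<7.$$
At $\gamma=0.99$, we have $\alpha_0\approx0.005$, $\alpha_-\approx0.018$, $\alpha_+\approx0.13$ and $\alpha_1\approx1.005$.

### 3.4 Infinite dimension and mixing chains

**Corollary 3.5.** *Assume TD1–TD2, and let $\varphi$ take values in the unit ball of a separable Hilbert space. Take $\theta_0=0$ and $0<\alpha\le\alpha_-$. Almost surely, $v(\cdot,\bar\theta_k)$ converges in $L^2(m)$ to the solution of the Bellman equation projected on the closure of $\{v(\cdot,\theta)\}$. If this closure is $L^2(m)$, the limit is the value function.*

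The exponent enters the upper bounds only through the fact that the numerical range of $H$ lies in the sector $|\arg z|\le\vartheta$. If it lies in a sector of smaller half-angle $\vartheta'>0$, the same proofs give Theorems 3.1 and 3.3 with $q=2\pi/(\pi-2\vartheta')$, and constants that also depend on $\vartheta'$. For a reversible chain, $H$ is symmetric and any $q>2$ works. If the transition operator has norm at most $1-g\in(0,1)$ on centered functions, separating off the constants shows that $q=\pi/\arccos((1-g)\gamma)$ works.

## 4 RESULTS ON THE MEAN DYNAMICS

Let $u_0=\theta_0-\theta^*$, $T=I-\alpha H$ and $\mu_i=T^iu_0=\mathbb E[\theta_i]-\theta^*$. For $n\ge0$, let $\mathcal V_n$ be spanned by the eigenvectors of $\alpha\Sigma_0$ with eigenvalue larger than $2^{-n}$. These are the directions that can be learned in about $2^n$ steps. Define $g_{-1}=0$ and
$$g_n\in\mathcal V_n\ \text{ such that }\ H(u_0-g_n)\perp\mathcal V_n,\qquad r_n=u_0-g_n,\qquad D_n=g_n-g_{n-1}.$$
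Thus $\theta_0-g_n$ is the TD fixed point when only the directions in $\mathcal V_n$ are updated. For large $n$ we have $g_n=u_0$. The following inequality replaces Pythagoras' theorem.

**Proposition 4.1.** *For $N\ge1$ and $-1\le n_0<\dots<n_N$,*
$$\sum_{j=1}^N\|g_{n_j}-g_{n_{j-1}}\|^2\lesssim N^\nu e_0^2.$$
*Consequently $\|g_n\|\lesssim e_0$ and $J_\varepsilon(g)\lesssim(e_0/\varepsilon)^q$.*

The next result says that the mean iterates track these fixed points. From now on, set
$$p=1.02\,q,\qquad\Phi(x)=\min(x^2,x^p),\qquad\rho_n=\sum_{j\ge0}2^{-(\frac12-\frac1p)|n-j|}\|D_j\|.$$
We use freely that $\Phi(x+y)\lesssim\Phi(x)+\Phi(y)$.

**Proposition 4.2.** *For $n\ge0$ and $\varepsilon>0$,*
$$2^{-n}\sum_{i<2^{n+1}}\|\mu_i-r_n\|^2\lesssim\rho_n^2,\tag{1}$$
$$2^{-np/2}\sum_{i<2^{n+1}}\mathbb E|\psi^\top(\mu_i-u_0)|^p\lesssim\rho_n^p,\tag{2}$$
$$\sum_{n\ge0}\Phi(\rho_n/\varepsilon)\lesssim(e_0/\varepsilon)^q.\tag{3}$$

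## 5 THE EFFECT OF SAMPLING

This section is an informal guide to Appendices B and C.

A bound on the noise at each time scale is not enough, since the number of scales is unbounded. We show that a noise source which is constant in time has a finite budget, shared among all scales. The actual source changes as the features are learned. Proposition 4.1 lets us write it as a sum of piecewise constant sources with few pieces.

The threshold comes from comparing two exponents. From a unit error, the mean dynamics can produce $N$ successive disturbances of size $N^{-1/q}$. A streak of unfavorable samples multiplies a disturbance by $F$ with probability about $F^{-c/\alpha}$. The expected number of disturbances that reach size one is therefore about $N^{1-c/(\alpha q)}$. This is unbounded when $\alpha>c/q$.

## 6 CONCLUSIONS

The number of revisions made by averaged TD(0) has a model-independent bound with exact exponent $\pi/\arccos\gamma$. The bound holds in mean square for all stable learning steps, and along individual runs only up to steps of order $\sqrt{1-\gamma}$.

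These are worst-case statements. Our examples have extremely small $\omega$ and very long time scales, and we do not claim that they are typical. Two questions remain open:

1. What happens for $\alpha_-<\alpha\le\alpha_+$?
2. Does a model-independent count exist under Markov sampling?

## A Proofs of the results on the mean dynamics

### A.1 Basic inequalities

The facts in this subsection are standard; see Kobeissi and Berthier (2026). Since $X'\sim m$, Cauchy–Schwarz gives $|y^*Hy-\|y\|^2|\le\gamma\|y\|^2$ for $y\in\mathbb C^d$. Hence $|\arg y^*Hy|\le\vartheta$ for $y\neq0$. For real $x,y$, it also gives
$$(1-\gamma)\|y\|^2\le y^\top Hy,\qquad|x^\top Hy|\le2\|x\|\|y\|,\qquad\mathbb E(\psi^\top y)^2\le(1+\gamma)y^\top Hy.\tag{4}$$
In the last inequality, the difference of the two sides is $\frac{\gamma(1-\gamma)}2\mathbb E(v(X,y)+v(X',y))^2$. By (4),
$$(1-\gamma)e_0^2\le u_0^\top Hu_0=\mathbb E[\delta(Z,\theta_0)v(X,u_0)]\le\sigma e_0.$$

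Put $K^{-1}=2(1-\gamma)(1-\lambda)$. Since $|hy|\le|\psi^\top y|$, Jensen's inequality and (4) yield
$$|Ty|^2\le\mathbb E|(I-\alpha h)y|^2\le|y|^2-\alpha K^{-1}\|y\|^2.$$
Let $h_k$ be the value of $h$ at $Z_k$, and $\Pi^l_i=(I-\alpha h_{l+i})\cdots(I-\alpha h_{l+1})$, with $\Pi_0^l=I$. Telescoping gives
$$\alpha\sum_{i\ge0}\|T^iy\|^2\le K|y|^2,\qquad\alpha\sum_{i\ge0}\mathbb E\|\Pi_i^ly\|^2\le K|y|^2.\tag{5}$$

### A.2 Proof of Proposition 4.1

*First step: a triangular matrix.* List $g_{n_0}$, the $N$ increments, and $u_0-g_{n_N}$, in this order, and discard the zero vectors. This gives $\Delta_1,\dots,\Delta_M$, with sum $u_0$ and $M\le N+2$.

By the definition of $g_n$, the matrix $G_{ij}=\Delta_i^\top H\Delta_j$ vanishes for $i<j$. Its diagonal is positive, so the $\Delta_j$ are linearly independent. Let $W_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$ and $V=W^{-1}$. The numerical ranges of $W$ and $V$ lie in $\{z\ne0:|\arg z|\le\vartheta\}$, and $(V-I)^M=0$.

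*Second step: the norm of $V$.* Crouzeix and Palencia (2017) proved that, if $f$ is holomorphic near the numerical range of $V$, then $\|f(V)\|_{\rm op}$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set. Take
$$f(z)=z\,(1-b(z)^M),\qquad b(z)=\frac{z^{1/\nu}-1}{z^{1/\nu}+1}.$$
Since $f(z)-z$ vanishes to order $M$ at $1$, we have $f(V)=V$. On the sector, $\operatorname{Re}z^{1/\nu}\ge0$, so $|b|\le1$ and $|1-b|\le2|z|^{-1/\nu}$. Therefore
$$|f(z)|\le2|z|\min(1,M|z|^{-1/\nu})\le2M^\nu,$$
and $\|V\|_{\rm op}\le5M^\nu$.

*Third step: concluding.* By (4), $(y^\top Wx)^2\lesssim(y^\top Wy)(x^\top Wx)$ for real $x,y$. Choosing $x=Vy$ gives $|y|^2\lesssim M^\nu y^\top Wy$. With $y_j=\sqrt{G_{jj}}$, this reads $\sum_jG_{jj}\lesssim M^\nu u_0^\top Hu_0$, and (4) gives the first claim. If $g$ makes $N$ moves of size $\varepsilon$, then $N\varepsilon^2\lesssim N^\nu e_0^2$, that is, $N\lesssim(e_0/\varepsilon)^q$. ∎

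### A.3 Proof of Proposition 4.2

*First step: one increment.* All indices $i$ satisfy $i<2^{n+1}$.

Let $j\le n$. Since $D_j\in\mathcal V_j$, we have $|D_j|^2\le\alpha2^j\|D_j\|^2$. By (5) and $\|T\|_{\rm op}\le1$,
$$\sum_i\|T^iD_j\|^2\lesssim2^j\|D_j\|^2,\qquad|(T^i-I)D_j|\lesssim2^{j/2}\|D_j\|.\tag{6}$$

Let $j>n$ and $y=\alpha HD_j$. Then $y\perp\mathcal V_{j-1}$, so $\alpha\|y\|^2\le2^{1-j}|y|^2$. By (4), $|y|^2\le2\alpha\|y\|\|D_j\|$, and hence $|y|^2\le8\alpha2^{-j}\|D_j\|^2$. Since $(I-T^i)D_j=\sum_{l<i}T^ly$, Cauchy–Schwarz and (5) give
$$\|(T^i-I)D_j\|^2\lesssim2^{n-j}\|D_j\|^2,\qquad|(T^i-I)D_j|\lesssim2^{n-j/2}\|D_j\|.\tag{7}$$

*Second step: summing the increments.* We have
$$\mu_i-r_n=\sum_{j\le n}T^iD_j+\sum_{j>n}(T^i-I)D_j,$$
so (1) follows from (6), (7) and Minkowski's inequality.

For (2), write $\mu_i-u_0=\sum_j(T^i-I)D_j$ and use $\mathbb E|\psi^\top y|^p\le2^p\|y\|^2|y|^{p-2}$. By (6) and (7),
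$$2^{-np/2}\sum_i\mathbb E|\psi^\top(T^i-I)D_j|^p\lesssim\|D_j\|^p\times\begin{cases}2^{-(n-j)(p/2-1)},&j\le n,\\2^{-(j-n)p/2},&j>n.\end{cases}$$
Minkowski's inequality gives (2).

*Third step: summing the scales.* Set $D_j=0$ for $j<0$. For any set $\mathcal N$ of $N$ integers and any shift $s$, Proposition 4.1 gives $\sum_{n\in\mathcal N}\|D_{n+s}\|^2\lesssim N^\nu e_0^2$. By Minkowski's inequality, $\sum_{n\in\mathcal N}\rho_n^2\lesssim N^\nu e_0^2$. So the $N$-th largest $\rho_n$ is $\lesssim N^{-1/q}e_0$. With $t=e_0/\varepsilon$, and since $2<q<p$,
$$\sum_n\Phi(\rho_n/\varepsilon)\lesssim\sum_{1\le N\le t^q}t^2N^{-2/q}+\sum_{N>t^q}t^pN^{-p/q}\lesssim t^q.\qquad∎$$

## B Proofs of the upper bounds

### B.1 Two lemmas

For a sequence $y$ in a Hilbert space, define
$$[y]_n^2=4^{-n}\sum_I\Big(\frac{2^n}{|I|}\Big)^{1/2}\Big\|\sum_{i\in I}y_i\Big\|^2,$$
where $I$ runs over the dyadic integer intervals in $[0,2^{n+1})$. This is a Hilbert norm on the first $2^{n+1}$ terms.

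**Lemma B.1.** *(i) If $y_i=0$ for $i<l$, then*
$$[y]_n^2\lesssim2^{-n}\sum_{i<2^{n+1}}\Big(\frac{i+1}{2^n}\Big)^{1/4}\|y_{l+i}\|^2.$$
*(ii) For any sequence $y$ and any vectors $(c_n)_{n\ge0}$, with $y-c_n=(y_i-c_n)_i$,*
$$J_\varepsilon(\bar y)\lesssim J_{\varepsilon/2}(c)+\sum_n\Phi([y-c_n]_n/\varepsilon).$$

*Proof.* (i) By Cauchy–Schwarz,
$$\Big\|\sum_{i\in I}y_i\Big\|^2\lesssim|I|^{3/4}\sum_{i\in I,\,i\ge l}(i-l+1)^{1/4}\|y_i\|^2.$$
Sum over the intervals of a given length, and then over the lengths.

(ii) Put $z_n=[y-c_n]_n$, and call $[2^n,2^{n+1})$ block $n$. Every integer interval is a disjoint union of dyadic intervals, with at most two of each length. By Cauchy–Schwarz, disjoint intervals $I_j\subset[0,2^{n+1})$ therefore satisfy
$$\sum_j\Big\|\sum_{i\in I_j}(y_i-c_n)\Big\|^2\lesssim4^nz_n^2.$$
In particular, $\|\bar y_k-c_n\|\le C_0z_n$ on block $n$, for a constant $C_0$. For $k<k'$ in this block,
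$$\bar y_{k'}-\bar y_k=\frac1{k'}\sum_{k\le i<k'}(y_i-c_n)-\frac{k'-k}{k'}(\bar y_k-c_n).$$
Hence the squared sizes of successive moves within the block have sum $\lesssim z_n^2$.

Call the block active if $C_0z_n\ge\varepsilon/4$. Only active blocks contain moves of size $\varepsilon$. Each block also meets at most two moves that start or end in another block. So an active block accounts for $\lesssim1+z_n^2/\varepsilon^2\lesssim\Phi(z_n/\varepsilon)$ moves. Each remaining move joins two inactive blocks, and yields a move of $(c_n)$ of size $\varepsilon/2$. ∎

In view of (i), define the random weights
$$w_n^l(x)=\alpha\sum_{i<2^{n+1}}\Big(\frac{i+1}{2^n}\Big)^{1/4}\|\Pi^l_ix\|^2.$$
Their law does not depend on $l$.

**Lemma B.2.** *We have $\mathbb E\big[(\sum_nw_n^l(x))^{r/2}\big]\lesssim|x|^r$ for $r=2$. If $\alpha\le\alpha_-$, this also holds for $r=p$.*

*Proof.* Take $l=0$ and $|x|=1$. Put $y_i=\Pi_i^0x$ and $A_k=\alpha\sum_{i\le k}\|y_i\|^2$. Summing a geometric series gives $\sum_nw_n^0(x)\lesssim A_\infty$, so the case $r=2$ is (5).

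Let $\alpha\le\alpha_-$ and $p'=1.05q$, so that $p'\alpha\le0.42$. Taylor's formula gives
$$|y+w|^{p'}\le|y|^{p'}+p'|y|^{p'-2}y^\top w+\tfrac12p'^2(|y|+|w|)^{p'-2}|w|^2.$$
Take $w=-\alpha hy$. Then $|w|\le2\alpha|y|$ and $\mathbb E|w|^2\le2\alpha^2y^\top Hy$. Since $0.42\,e^{0.84}<1$,
$$\mathbb E|y+w|^{p'}\le|y|^{p'}-p'\alpha\,(1-p'\alpha e^{2p'\alpha})\,|y|^{p'-2}y^\top Hy\le|y|^{p'}.$$
Thus $|y_i|^{p'}$ is a supermartingale. The variable $Y=\sup_i|y_i|$ satisfies $\mathbb P(Y>u)\le u^{-p'}$, so $\mathbb E[Y^p]\lesssim1$.

We finish with an argument of Garsia (1973). For $s=p/2$ and $A_{-1}=0$, convexity and summation by parts give
$$A_k^s\le s\sum_{i\le k}(A_i^{s-1}-A_{i-1}^{s-1})(A_k-A_{i-1}).$$
By (5), $\mathbb E[A_k-A_{i-1}\mid Z_1,\dots,Z_i]\le K|y_i|^2$. Hence $\mathbb E[A_k^s]\le sK\,\mathbb E[Y^2A_k^{s-1}]$. Hölder's inequality gives $\mathbb E[A_k^s]\le(sK)^s\mathbb E[Y^p]$, and we let $k\to\infty$. ∎

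### B.2 Proofs of Theorems 3.1 and 3.3

Put $t=e_0/\varepsilon$. Let $r=2$ for Theorem 3.1, and $r=p$ for Theorem 3.3, where we may take $\lambda=1/5$.

*First step: isolating the noise.* A source is a sequence $f=(f_i)_{i\ge0}$ of deterministic square-integrable functions of $Z$. Set
$$\xi_l=f_{l-1}(Z_l)\varphi(X_l)-\mathbb E[f_{l-1}(Z)\varphi(X)].$$
The response to $f$ is the sequence $\sum_{l\ge1}y^l$, where $y_i^l=-\alpha\Pi^l_{i-l}\xi_l$ for $i\ge l$, and $y_i^l=0$ for $i<l$. It solves
$$\eta_0=0,\qquad\eta_l=(I-\alpha h_l)\eta_{l-1}-\alpha\xi_l.$$

The noise $\eta_i=\theta_i-\mathbb E[\theta_i]$ is the response to $f_i=\delta(\cdot,\theta^*+\mu_i)$. Split it as $\eta'+\eta''$, with sources
$$f_i'=\delta(\cdot,\theta_0),\qquad f_i''=\psi^\top(\mu_i-u_0).$$
Apply Lemma B.1(ii) to $\theta_i-\theta^*$, with $c_n=r_n$. By Lemma B.1(i) and (1), $[\mu-r_n]_n\lesssim\rho_n$. Proposition 4.1 and (3) then give
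$$J^{\rm run}_\varepsilon\lesssim t^q+\sum_n\frac{[\eta']_n^2}{\varepsilon^2}+\sum_n\Phi\Big(\frac{[\eta'']_n}\varepsilon\Big).\tag{8}$$
Applying the lemma in the Hilbert space of square-integrable random vectors gives the same bound for $J^{\rm ms}_\varepsilon$, with each $[\cdot]_n$ replaced by its $L^2$ norm.

*Second step: a constant source has a finite budget.* The sequence $y^l$ depends only on $Z_l,Z_{l+1},\dots$, and is centered given $Z_{l+1},Z_{l+2},\dots$. Thus, in decreasing order of $l<2^{n+1}$, the $y^l$ are martingale differences for the Hilbert norm $[\cdot]_n$. Let $S_n(f)^2$ be the sum of their conditional second moments.

Centering decreases the expectation of a nonnegative quadratic form. So Lemma B.1(i) gives $S_n(f)^2\lesssim\alpha Q_n(f)^2$, where
$$Q_n(f)^2=2^{-n}\sum_{1\le l<2^{n+1}}\mathbb E_Z\big[f_{l-1}(Z)^2\,w_n^l(\varphi(X))\big].$$
Here $\mathbb E_Z$ integrates over an independent transition, and $Q_n$ is a random seminorm on sources.

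Let $W_n(x)=\|w_n^0(x)\|_{L^{r/2}}$. By Lemma B.2, $\sum_nW_n(x)^{r/2}\lesssim1$ for $|x|\le1$. Minkowski's inequality gives
$$\|Q_n(f)\|_{L^r}^2\le2^{-n}\sum_{i<2^{n+1}}\mathbb E[f_i^2\,W_n(\varphi(X))]\lesssim2^{-n}\sum_{i<2^{n+1}}\mathbb E[f_i^2].\tag{9}$$
If $f_i=f_0$ for all $i$, we take the $\ell^{r/2}$ norm in $n$ of the middle term and apply Minkowski's inequality again:
$$\sum_n\|Q_n(f)\|_{L^r}^r\lesssim\mathbb E[f_0^2]^{r/2}.\tag{10}$$
Both inequalities always hold with $r$ replaced by $2$. In particular,
$$\sum_n\mathbb E[\eta']_n^2=\sum_n\mathbb E\,S_n(f')^2\lesssim\alpha\sigma^2.$$
This bounds the first sum in (8). If $e_0=0$, then $\eta''=0$ and we are done. Assume $e_0>0$.

*Third step: chaining the varying source.* For each integer $a\ge0$, scan $n=0,1,\dots$. Start a new interval whenever $g_n$ is at distance at least $2^{-a/q}e_0$ from the first value of the current interval. By Proposition 4.1, there are $\lesssim2^a$ intervals. Let $g_n^a$ be the first value of the interval containing $n$.

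Put $\Delta_n^0=g_n^0$ and $\Delta_n^a=g_n^a-g_n^{a-1}$. Then $g_n=\sum_a\Delta_n^a$. For fixed $a$, the map $n\mapsto\Delta_n^a$ takes $\lesssim2^a$ values, each of norm $\lesssim2^{-a/q}e_0$. Viewing $\psi^\top\Delta_n^a$ as a constant source, define
$$U_n=\sum_{a:\,2^a\le t^q}Q_n(\psi^\top\Delta_n^a),\qquad U_n'=\sum_{a:\,2^a>t^q}Q_n(\psi^\top\Delta_n^a).$$
Apply (10) to each value of $\Delta^a$, and then Minkowski's inequality in $a$. Since $2<q<p$ and $r\le p$,
$$\Big(\sum_n\|U_n\|_{L^2}^2\Big)^{1/2}\lesssim e_0\sum_{2^a\le t^q}2^{a(\frac12-\frac1q)}\lesssim\varepsilon t^{q/2},\tag{11}$$
$$\Big(\sum_n\|U_n'\|_{L^r}^p\Big)^{1/p}\lesssim e_0\sum_{2^a>t^q}2^{a(\frac1p-\frac1q)}\lesssim\varepsilon t^{q/p}.\tag{12}$$
For every $n$ we have $f_i''=\psi^\top(\mu_i-r_n)-\psi^\top g_n$. By (9) and (1),
$$S_n(f'')\lesssim U_n+U_n'+U_n'',\qquad\text{where }\|U_n''\|_{L^r}\lesssim\rho_n.\tag{13}$$

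The $L^2$ norms of $[\eta'']_n$ and $S_n(f'')$ are equal. For $r=2$, inequalities (11)–(13) and (3) therefore bound the last sum in the mean-square version of (8) by a constant times $t^q$. This proves Theorem 3.1.

*Fourth step: the pathwise bound.* Now $r=p$. Using $\mathbb E\Phi(Y)\le\min(\mathbb EY^2,\mathbb EY^p)$, the same inequalities give
$$\sum_n\mathbb E\,\Phi(S_n(f'')/\varepsilon)\lesssim t^q.\tag{14}$$

We use the Burkholder–Rosenthal inequality in Hilbert space (Pinelis, 1994, Theorem 4.1). For martingale differences $d_l$ whose conditional second moments sum to $S^2$, it states that
$$\mathbb E\Big\|\sum_ld_l\Big\|^p\le C_p\Big(\mathbb ES^p+\sum_l\mathbb E\|d_l\|^p\Big).$$
Apply it to the differences for which the running sum of conditional second moments, current term included, is at most $\varepsilon^2$. This selection is predictable. The sum of the other differences has second moment at most $\mathbb E[S^2\mathbf 1_{S>\varepsilon}]$. For $\eta''$, this yields
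$$\mathbb E\,\Phi([\eta'']_n/\varepsilon)\lesssim\mathbb E\,\Phi(S_n(f'')/\varepsilon)+\varepsilon^{-p}\sum_l\mathbb E[y^l]_n^p.$$

By Lemma B.1(i), $[y^l]_n^2\lesssim2^{-n}w_n^l(\xi_l)$. Since $\xi_l$ is independent of $w_n^l$, Lemma B.2 and (2) give
$$\sum_l\mathbb E[y^l]_n^p\lesssim2^{-np/2}\sum_{1\le l<2^{n+1}}\mathbb E|\xi_l|^p\lesssim\rho_n^p.$$
When $\rho_n\le\varepsilon$, we conclude that
$$\mathbb E\,\Phi([\eta'']_n/\varepsilon)\lesssim\mathbb E\,\Phi(S_n(f'')/\varepsilon)+\Phi(\rho_n/\varepsilon).$$
This also holds when $\rho_n>\varepsilon$, because the left side is at most $\mathbb ES_n(f'')^2/\varepsilon^2\le1+\mathbb E\,\Phi(S_n(f'')/\varepsilon)$. Summing over $n$ and using (14), (3) and (8) proves Theorem 3.3. ∎

### B.3 Proof of Corollary 3.5

Project $\varphi$ on the first $d$ vectors of an orthonormal basis, and restrict to the range of the resulting covariance so that TD3 holds. For each $k$, the corresponding iterate tends to $\theta_k$ as $d\to\infty$. Theorem 3.3 bounds the expected counts uniformly in $d$, since $e_0\lesssim\sigma$ and $\sigma^2=\mathbb E[R^2]$. By Fatou's lemma, $\mathbb E[J^{\rm run}_{2\varepsilon}]<\infty$ for all $\varepsilon>0$. Hence $v(\cdot,\bar\theta_k)$ is almost surely Cauchy in $L^2(m)$. Call its limit $v_\infty$.

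By (4), $\mathbb E\,\delta(Z,\theta)^2\le4\theta^\top H\theta+2\sigma^2$. Expanding $|\theta_k|^2$ and using $\alpha\le1/5$ gives
$$\mathbb E|\theta_k|^2\le\mathbb E\big[|\theta_{k-1}|^2-\alpha(1-\gamma)\|\theta_{k-1}\|^2+2\alpha\sigma\|\theta_{k-1}\|\big]+2\alpha^2\sigma^2.$$
So $\mathbb E|\theta_k|^2+\sum_{i<k}\mathbb E\|\theta_i\|^2=O(k)$. Now $k(H\bar\theta_k-\mathbb E[R\varphi(X)])$ equals $-\theta_k/\alpha$ plus a martingale whose second moment is $O(k)$. Therefore $H\bar\theta_k\to\mathbb E[R\varphi(X)]$ in mean square, and almost surely
$$\mathbb E_Z[(v_\infty(X)-\gamma v_\infty(X')-R)\varphi(X)]=0.$$
This is the projected Bellman equation. Its solution is unique by the first inequality in (4), which extends to the closure. ∎

## C Proofs of the lower bounds

In this appendix, implicit constants may also depend on $\alpha$.

### C.1 A common construction

**Lemma C.1.** *Let $G'$ be a real $N\times N$ matrix whose numerical range lies in the closed sector of half-angle $\vartheta$. For large $L$, there are functions $f_1,\dots,f_N$ on $\mathbb Z/L\mathbb Z$, bounded uniformly in $L$, such that for uniform $X$,*
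$$\mathbb E[f_i(X)f_j(X)]=\frac{G'_{ij}+G'_{ji}}{2(1-\gamma^2)},\qquad\mathbb E[f_i(X)(f_j(X)-\gamma f_j(X+1))]\xrightarrow[L\to\infty]{}G'_{ij}.$$

*Proof.* Write $G'=\Gamma+\Omega$, with $\Gamma$ symmetric and $\Omega$ antisymmetric. By the sector condition, $(\Gamma+\mathrm i\,\Omega/\tan\vartheta)/(1-\gamma^2)$ is Hermitian positive semi-definite. It is thus the Gram matrix $(a_i^*a_j)$ of vectors $a_j\in\mathbb C^N$.

Choose distinct frequencies $\chi_1,\dots,\chi_N\in(0,\pi)\cap\frac{2\pi}L\mathbb Z$ that tend to $\chi=\arccos\gamma$. Set $f_j(x)=\sqrt2\operatorname{Re}\sum_sa_{j,s}e^{\mathrm i\chi_sx}$. Then $\mathbb E[f_if_j]=\operatorname{Re}a_i^*a_j$, and
$$\mathbb E[f_i(X)f_j(X+1)]\to\operatorname{Re}(e^{\mathrm i\chi}a_i^*a_j)=\frac{\gamma\,\Gamma_{ij}}{1-\gamma^2}-\frac{\Omega_{ij}}\gamma.$$
Both claims follow. ∎

Let $G$ be the $N\times N$ lower triangular Toeplitz matrix whose entry $G_{ij}$ is the coefficient of $z^{i-j}$ in $(1-z)^\nu$. Its diagonal is $1$. The quadratic form $y^*Gy$ is the average of $(1-z)^\nu|\sum_jy_jz^j|^2$ over the unit circle, so it lies in the sector. Moreover, $\mathbf 1^\top G\mathbf 1$ is the coefficient of $z^{N-1}$ in $(1-z)^{\nu-2}$. Since $\sum_{1\le j<N}1/j<\log(2N)$,
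$$\mathbf 1^\top G\mathbf 1=\prod_{j=1}^{N-1}\Big(1+\frac{1-\nu}j\Big)<(2N)^{2/q}.\tag{15}$$

Both examples have zero rewards, so $\theta^*=0$. They use functions $F_1,\dots,F_N$ such that
$$\mathbb E[F_i(X)(F_j(X)-\gamma F_j(X'))]\xrightarrow[L\to\infty]{}G_{ij}.\tag{16}$$
In particular, the $F_j$ are linearly independent for large $L$. Take a large integer $\tau$, and put $t_j=\tau^{j+1}$ and $\varphi_j=t_j^{-1/2}F_j$. Write the learned function as $\sum_jx_j(k)F_j$, and start from $x(0)=\mathbf 1$.

In the limit $L\to\infty$, the mean of $x$ is multiplied at each step by $I-\alpha\operatorname{diag}(1/t_j)G$. This triangular matrix has eigenvalues $1-\alpha/t_j$. Its $j$-th eigenvector $c$ satisfies $c_i=0$ for $i<j$, $c_j=1$, and
$$c_i=\frac{1}{t_i/t_j-1}\sum_{j\le l<i}G_{il}c_l\qquad(i>j).$$
The eigenvector matrix thus tends to $I$ as $\tau\to\infty$. Choosing $L$ large enough in terms of $\tau$, we obtain
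$$\mathbb E[x_j(k)]=e^{-\alpha k/t_j}+o(1),\qquad\text{uniformly in }k\le t_{N+1}.\tag{17}$$
Here and below, $o(1)$ refers to $\tau\to\infty$ with $N$ fixed.

Finally, the orthogonality of the $y^l$ in Appendix B.2 and (5) give
$$\frac1k\sum_{i<k}\mathbb E\|\eta_i\|^2\lesssim\max_{i<k}\mathbb E\big[\delta(Z,\mu_i)^2|\varphi(X)|^2\big].\tag{18}$$

### C.2 Proof of Proposition 3.2

Take the walk $x\mapsto x+1$ on $\mathbb Z/L\mathbb Z$, and $F_j=f_j$ from Lemma C.1 with $G'=G$. Then $|\varphi|=o(1)$, so TD3 holds for large $\tau$.

Let $k_j=\lceil t_j\sqrt\tau\rceil$ for $0\le j\le N$. By (17), $\mathbb E[\bar x_i(k_j)]\to\mathbf 1_{i>j}$. By (18) and convexity, $\mathbb E\|\bar\eta_{k_j}\|^2\to0$. So the size of the move between $k_{j-1}$ and $k_j$ tends in mean square to $\|F_j\|_{L^2(m)}=(1-\gamma^2)^{-1/2}$. Since $e_0^2=\mathbf 1^\top G\mathbf 1/(1-\gamma^2)$, this limit is strictly larger than $(2N)^{-1/q}e_0$ by (15). Taking $\tau$ large concludes the proof. ∎

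### C.3 Proof of Theorem 3.4

We choose large integers $A$, $B$, $n$, $\tau$, $L$, in this order, with $\tau$ a multiple of $nM$. Put $N=A2^n+1$ and $\beta^2=\nu/(2\pi)$.

*First step: the chain.* The state space contains the cycle $\mathbb Z/L\mathbb Z$, with total mass $1/2$, and the following states.

| State | Range of $j$ | Mass | Next state |
|---|---|---|---|
| $s_j$ | $0\le j\le N$ | $B/t_j$ | $o$ |
| $c_j$ | $1\le j<N$ | $1/t_j$ | $s_j$ |
| $a_j$ | $1\le j<N$ | $n/t_j$ | $b_j$ |
| $b_j$ | $1\le j<N$ | $n/t_j$ | $o$ |

The state $o$ carries the remaining mass. It sends to each $a_j$, $c_j$ and $s_j$ the flow needed to maintain its mass, and otherwise stays in place. For large $\tau$, this defines a Markov chain with the stated invariant law.

*Second step: the features.* Let $\Lambda$ be the tridiagonal $N\times N$ Toeplitz matrix with symbol $|1-z|^2$. For $z=e^{\mathrm iu}$ with $0<|u|\le\pi$, the distance from $(1-z)^\nu$ to the boundary of the sector is
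$$|1-z|^\nu\sin(\nu|u|/2)\ge\frac\nu\pi|1-z|^{1+\nu}\ge\beta^2|1-z|^2.$$
So Lemma C.1 applies to $G'=2(G-\beta^2\Lambda)$. Extend the resulting $f_j$ by zero outside the cycle, and set
$$\iota_j=\sqrt{t_j/B}\;\mathbf 1_{s_j},\qquad F_j=f_j+\beta(\iota_j-\iota_{j-1}).$$
The states $s_j$ contribute $\beta^2\Lambda$ to the left side of (16), so (16) holds. The main features are $\varphi_j=t_j^{-1/2}F_j$. Their squared Euclidean norm is $o(1)$ on the cycle, and at most $1/B$ at each $s_j$.

For each $1\le j<N$, add a feature equal to $\gamma/2$ at $a_j$, to $1$ at $b_j$ and $c_j$, and to $0$ elsewhere. Its weight $w_j$ starts at $0$. Then TD3 holds, and (4), (15) and (16) give $e_0\lesssim N^{1/q}$. The weight $w_j$ changes only when $X_k\in\{a_j,b_j,c_j\}$, as follows:
$$a_j:\ w_j\leftarrow(1+\alpha\gamma^2/4)\,w_j,\qquad b_j:\ w_j\leftarrow(1-\alpha)w_j,$$
$$c_j:\ w_j\leftarrow(1-\alpha)w_j+\alpha\gamma\beta\sqrt{t_j/B}\,(x_j-x_{j+1}).$$
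The weights $w_j$ never enter the updates of $x$. Hence $x$ follows TD(0) with the main features alone, and (17) and (18) apply to it.

*Third step: the gap $x_{j+1}-x_j$.* By (17), for $k\le t_{N+1}$ the vector $\mathbb E[x(k)]$ is within $o(1)$ of a nondecreasing sequence in $[0,1]$. With the convention $x_0=x_{N+1}=0$,
$$\sum_{j=0}^N\big(\mathbb E[x_{j+1}(k)-x_j(k)]\big)^2\le3.$$
In the right side of (18), the states $s_j$ therefore contribute at most $3\beta^2/B$, and the cycle contributes $o(1)$.

Let $\kappa=(1-e^{-\alpha})/3$. For $1\le j<N$ and $t_j\le k<2t_j$, (17) gives $\mathbb E[x_{j+1}(k)-x_j(k)]\ge2\kappa$. The contribution of the state $s_j$ to $\|\eta_k\|^2$ is $\beta^2$ times the squared deviation of this gap from its mean. By Chebyshev's inequality and (18),
$$\frac1{t_j}\sum_{t_j\le k<2t_j}\mathbb P\big(x_{j+1}(k)-x_j(k)<\kappa\big)\lesssim\frac1B.\tag{19}$$

*Fourth step: some streak occurs.* Call $Z_k$ a $j$-sample if $X_k\in\{a_j,b_j,c_j\}$. Let $E_j$ be the event that:

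1. the first occurrence of $X_k=c_j$ after time $4t_{j-1}$ is at a time $k\in(t_j,2t_j]$;
2. the next $n$ $j$-samples all start at $a_j$, and arrive within $t_j$ steps;
3. the following $t_j/n$ steps contain no $j$-sample.

For large $\tau$, the first condition has probability at least $1/5$. The types of the later $j$-samples are independent of their arrival times. The required types have probability $(n/(2n+1))^n\in[e^{-1/2}2^{-n},2^{-n}]$. The mean arrival time of the $n$-th one is at most $t_j/2$, so the time constraint holds with probability at least $1/2$. The third condition has conditional probability at least $e^{-4}$. Thus $\mathbb P(E_j)\ge c\,2^{-n}$, with $c>0$ absolute.

The event $E_j$ depends only on the samples with index in $(4t_{j-1},4t_j]$, so these events are independent. We exclude three events:

- No $E_j$ occurs. This has probability at most $e^{-cA}$.
- For some $j$, $X_k=c_j$ at a time $k\le4t_{j-1}$. This has probability at most $4N/\tau$.
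- For some $j$ and $k\in(t_j,2t_j]$, we have $x_{j+1}(k-1)-x_j(k-1)<\kappa$ and $X_k=c_j$, and the next $n$ $j$-samples start at $a_j$. For fixed $j$ and $k$, these three conditions are independent. By (19) and a union bound, the probability is $\lesssim N2^{-n}/B\lesssim A/B$.

Choosing $A$, then $B$, and later $\tau$ large makes the total probability at most $1/M$. The choices of $A$ and $B$ do not depend on $n$.

*Final step: the streak is visible in the average.* Outside the excluded events, some $E_j$ occurs. Let $k'\le3t_j$ be the time at which its streak ends, and put $w=w_j(k')$. Then
$$|w|\ge\alpha\gamma\beta\kappa\sqrt{t_j/B}\,(1+\alpha\gamma^2/4)^n.$$
The weight $w_j(i)$ vanishes for $i\le t_j$, lies between $0$ and $w$ for $i\le k'$, and equals $w$ for the next $t_j/n$ steps. Hence, for $k'\le k\le k'+t_j/n$,
$$\bar w_j(k)=w-\frac Dk,\qquad D=\sum_{i<k'}(w-w_j(i)),\qquad|D|\ge t_j|w|.$$

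Cut this time interval into $M$ equal parts. Since $k\le4t_j$, the average $\bar w_j$ moves by at least $|w|/(16nM)$ on each part. The state $b_j$ has mass $n/t_j$ and value $\bar w_j$. So each of these $M$ moves has value norm at least
$$\frac{\alpha\gamma\beta\kappa}{16M\sqrt{nB}}\,(1+\alpha\gamma^2/4)^n.$$
On the other hand, $Me_0\lesssim MA^{1/q}2^{n/q}$. The assumption $\alpha>\alpha_+$ says exactly that $1+\alpha\gamma^2/4>2^{1/q}$. For large $n$, all $M$ moves therefore exceed $Me_0$. ∎
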